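# A Short Proof of the α-Stable Limit Laws for Harmonic Mean Estimators from Independent Posterior Draws

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wolpert and Schmidler (2012) found that, under diffuse priors, the reciprocal of the harmonic mean estimator typically has a one-sided stable limit of index $\alpha<2$, with error of order $n^{-(\alpha-1)/\alpha}$ up to a slowly varying factor. We give one elementary proof, for independent posterior draws, that covers their normal mean and linear models with known variance and their Student $t$ prior. It reads $\alpha$ from derivatives of the likelihood and prior along rays leaving the maximum likelihood estimate. It needs neither tail expansions nor the domain-of-attraction theorem.

Their index for conjugate exponential families is incorrect in general. When the maximum likelihood estimate exists, the same proof gives the correct index for regular families satisfying a condition on the mean and variance. The condition holds for all bounded sufficient statistics and all one-parameter families with quadratic variance function.

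*Key words and phrases:* Alpha stable, exponential family, harmonic mean, marginal likelihood, von Mises condition.

## 1. Introduction

Bayesian comparison of models rests on the marginal likelihood $f=\int L(\theta)\pi_0(\theta)\,d\theta$, where $L>0$ is the likelihood and $\pi_0$ is a proper prior density. If $\theta_1,\theta_2,\dots$ are independent posterior draws, the variables $Y_j=1/L(\theta_j)$ have mean $\mu=1/f$. The *harmonic mean estimator* (HME) of Newton and Raftery (1994),

$$\hat f_n=1/\bar Y_n,\qquad \bar Y_n=\frac1n\sum_{j\le n}Y_j,$$

therefore converges almost surely to $f$.

Wolpert and Schmidler (2012), developing Wolpert (2002), explained why the convergence is so slow. Their main result, presented through the examples of their Section 3, is that $\bar Y_n$ has a one-sided $\alpha$-stable limit, and converges with rate exponent $\epsilon=1-1/\alpha$, whenever the following index is below two.

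| Model | Prior | Index $\alpha$ |
|---|---|---|
| Normal mean, $r$ observations, known variance $\sigma^2$ | $\mathsf{No}(\theta_0,\tau^2)$ | $1+\sigma^2/(r\tau^2)$ |
| The same | Student $t$ | $1$ |
| Linear model, design $X$, known variance $\sigma^2$ | $\mathsf{No}(\theta_0,\Sigma_0)$ | $1+\sigma^2/\lambda_{\max}(X\Sigma_0X')$ |
| Natural exponential family, $r$ observations | Conjugate, prior sample size $\beta$ | Stated as $1+\beta/r$ |

They find the tail of $Y_j$ separately in each case and then invoke the Gnedenko–Döblin theorem on domains of attraction (Feller (1971, Sec. XVII.5)). The first row uses an expansion of the normal tail, and the second a scale mixture of such expansions. The third uses a multivariate tail formula that is asserted by analogy. Asymptotics of that kind are the subject of Zolotarev (1961), Hoeffding (1964) and, in the noncentral case needed here, Beran (1975). The fourth uses a Taylor approximation at the posterior mode. In related work, Weinberg (2009) computes the tail for scalar and centered isotropic normal models, and Peruggia (1997) and Epifani, MacEachern and Peruggia (2008) give moment conditions for case-deletion weights.

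The tails are awkward because their slowly varying factors depend on the dimension, the multiplicities of eigenvalues, and the position of the data. We avoid these factors by working with the *logarithmic derivative of the density of* $\log Y_j$, to which they contribute only $o(1)$. Along each ray from the maximum likelihood estimate (MLE) this derivative has an exact formula. The rays of slowest decay determine $\alpha$, and the stable limit then follows by dominated convergence.

This proves the first three rows with no added hypotheses. The fourth row is false as stated, even for Bernoulli data. We prove a corrected version for regular families that have an MLE and satisfy condition (3.2) below, including the binomial and Poisson examples of Wolpert and Schmidler.

The ingredients are classical. Convergence of a logarithmic derivative is a condition of von Mises type; Adrat et al. (2026) use a von Mises condition to bound errors of stable approximation. Polar coordinates and Laplace's method are established tools for tails of homogeneous functions of random vectors (Hashorva, Korshunov and Piterbarg (2015); Ievlev (2026)). Our last step specializes the textbook characteristic function calculation, with Feller's centering when $\alpha=1$. The contribution is to reduce all the HME examples to the single identity (2.6).

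Section 2 states and proves the limit theorem. Section 3 computes the index in each model, and Section 4 discusses the scope of the argument.

## 2. Stable Laws from Radial Derivatives

For $1\le\alpha<2$, put $\kappa(y)=y$ if $\alpha>1$ and $\kappa(y)=\sin y$ if $\alpha=1$. Let $Z_\alpha$ have the one-sided (fully skewed) stable law

$$\mathrm E\,e^{i\omega Z_\alpha}=\exp\int_0^\infty\psi(y)\,y^{-1-\alpha}\,dy,\qquad \psi(y)=e^{i\omega y}-1-i\omega\kappa(y).\tag{2.1}$$

The integral equals $\Gamma(-\alpha)(-i\omega)^\alpha$ for $\alpha>1$, and $-\pi|\omega|/2-i\omega\log|\omega|$ for $\alpha=1$ (Feller (1971, Sec. XVII.3)). In the notation of Wolpert and Schmidler this law is $\mathsf{St_A}(\alpha,1,\gamma,0)$, with $\gamma=-\Gamma(-\alpha)\cos(\pi\alpha/2)$ or $\gamma=\pi/2$, respectively. Its characteristic function is integrable, so it has a density.

Let the parameter space $\Theta\subset\mathbb R^d$ be open and convex, and let $L$ have a unique maximizer $\hat\theta$. Set

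$$\ell(\theta)=\log\{L(\hat\theta)/L(\theta)\},\qquad V(\theta)=-\log\pi_0(\theta).$$

We assume throughout this section that $V$ is $C^1$, and that $\ell$ is convex and $C^2$ with compact sublevel sets.

Write $\theta=\hat\theta+\rho u$, with $u$ on the unit sphere $S$, and let subscripts $\rho$ denote derivatives along the ray. Convexity gives

$$\rho\,\ell_\rho\ge\ell>0\qquad(\rho>0).\tag{2.2}$$

So $\ell$ increases strictly along each ray, and it is unbounded there because its sublevel sets are compact. We can therefore use $t=\ell(\theta)\in(0,\infty)$ and $u\in S$ as coordinates on $\Theta\setminus\{\hat\theta\}$.

**Theorem.** *In this setting, let the posterior draws be independent, and suppose that*

$$J(t,u)\equiv\frac{V_\rho}{\ell_\rho}+\frac{\ell_{\rho\rho}}{\ell_\rho^2}\longrightarrow J_\infty(u)\in\mathbb R\qquad\text{as }t\to\infty,\text{ uniformly in }u.\tag{2.3}$$

*Put $\alpha=1+\min_uJ_\infty(u)$. Then $\alpha\ge1$, and $y^\alpha\,\mathsf P[Y_1>y]$ is slowly varying. If $\alpha<2$, there are constants $a_n$ and $b_n>0$, with $b_n/n^{1/\alpha}$ slowly varying, such that*

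$$\frac n{b_n}(\bar Y_n-a_n)\Rightarrow Z_\alpha,\tag{2.4}$$

*and*

$$|\hat f_n-f|=n^{-\epsilon+o_P(1)},\qquad\epsilon=1-1/\alpha.\tag{2.5}$$

*If $1<\alpha<2$, then $a_n=1/f$ and $(n/b_n)(\hat f_n-f)\Rightarrow-f^2Z_\alpha$.*

For $1<\alpha<2$, halving the error scale $b_n/n$ thus takes asymptotically $2^{1/\epsilon}$ times as many draws. For $\alpha>2$ the tail statement gives a finite variance, and the ordinary central limit theorem holds. The proof occupies the next three subsections.

### 2.1. One ray

Let $(D,U)$ be the coordinates $(t,u)$ of a posterior draw, so that $Y_1=e^D/L(\hat\theta)$. We have $d\theta=\rho^{d-1}\ell_\rho^{-1}\,dt\,du$, where $du$ is surface measure (counting measure if $d=1$). Hence $(D,U)$ has density

$$g(t,u)\propto e^{-t-V}\rho^{d-1}/\ell_\rho .$$

Since $\partial_t=\ell_\rho^{-1}\partial_\rho$,

$$-\partial_t\log g(t,u)=1+J(t,u)-\frac{d-1}{\rho\,\ell_\rho}.\tag{2.6}$$

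By (2.2) the last fraction is at most $(d-1)/t$. Put $\alpha(u)=1+J_\infty(u)$, which is continuous as a uniform limit of continuous functions. Then, uniformly in $u$,

$$-\partial_t\log g(t,u)=\alpha(u)+o(1),\qquad g(t,u)=e^{-\alpha(u)t+o(t)},\tag{2.7}$$

where the second relation comes from integrating the first over $[1,t]$.

### 2.2. All rays

The density of $D$ is $g(t)=\int_Sg(t,u)\,du$. The sphere is compact and $\partial_tg(t,u)$ is continuous, so we may differentiate under the integral. By (2.7),

$$-\frac{g'(t)}{g(t)}=\int_S\alpha(u)\,\frac{g(t,u)}{g(t)}\,du+o(1).$$

Fix $\delta>0$. The nonempty open set $\{\alpha(u)<\alpha+\delta\}$ contributes at least $e^{-(\alpha+\delta)t+o(t)}$ to $g(t)$. The set $\{\alpha(u)>\alpha+2\delta\}$ contributes at most $e^{-(\alpha+2\delta)t+o(t)}$, so its share of $g(t)$ tends to zero. Since $\alpha(\cdot)$ is bounded and $\delta$ is arbitrary,

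$$g'(t)/g(t)\longrightarrow-\alpha.\tag{2.8}$$

It follows that $g(t)=e^{-\alpha t+o(t)}$, and that $g(t+s)/g(t)\to e^{-\alpha s}$ for each $s$. Because $\mathrm E\,e^D<\infty$, we have $\alpha\ge1$. L'Hôpital's rule gives $\mathsf P[D>t]\sim g(t)/\alpha$, which proves the tail statement.

### 2.3. The limit

Let $1\le\alpha<2$. By (2.8), $g$ eventually decreases strictly to zero, so for large real $n$ we can choose $t_n\to\infty$ with $n\,g(t_n)=1$. Define

$$b_n=e^{t_n}/L(\hat\theta),\qquad a_n=b_n\,\mathrm E\,\kappa(Y_1/b_n).$$

Thus $a_n=\mu$ when $\alpha>1$. Again by (2.8), $\alpha t_n\sim\log n$ and $\alpha(t_{cn}-t_n)\to\log c$ for each $c>0$. So $b_n=n^{1/\alpha+o(1)}$, the ratio $b_n/n^{1/\alpha}$ is slowly varying, and $n/b_n^2\to0$.

Fix $\omega$. We have $|\psi(y)|\le C\min(y^2,y^q)$, where $q=1$ if $\alpha>1$ and $q=0$ if $\alpha=1$. Choose $\delta>0$ with $q<\alpha-\delta$ and $\alpha+\delta<2$. Choose $t_*$ so that $|g'/g+\alpha|\le\delta$ on $[t_*,\infty)$. Splitting at $D=t_*$ and using $Y_1/b_n=e^{D-t_n}$ gives

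$$n\,\mathrm E\,\psi(Y_1/b_n)=O(n/b_n^2)+\int_{t_*-t_n}^\infty\psi(e^s)\,\frac{g(t_n+s)}{g(t_n)}\,ds .$$

The ratio tends to $e^{-\alpha s}$ and, once $t_n\ge t_*$, is at most $e^{-\alpha s+\delta|s|}$. The integrand is thus dominated by the integrable function $C\min(e^{2s},e^{qs})e^{-\alpha s+\delta|s|}$. Substituting $y=e^s$ in the limit, we obtain

$$n\,\mathrm E\,\psi(Y_1/b_n)\longrightarrow\int_0^\infty\psi(y)\,y^{-1-\alpha}\,dy.$$

Now $\phi_n=\mathrm E\,e^{i\omega Y_1/b_n}$ satisfies $|\phi_n-1|\le|\omega|\mu/b_n$, so $n\log\phi_n=n(\phi_n-1)+O(n/b_n^2)$. The characteristic function of the left side of (2.4) is therefore

$$\phi_n^n\,e^{-i\omega na_n/b_n}=\exp\{n\,\mathrm E\,\psi(Y_1/b_n)+o(1)\},$$

which converges to (2.1). Lévy's continuity theorem gives (2.4).

For the rate, fix $\eta>0$. With probability tending to one, $|\bar Y_n-\mu|\le n^{-\epsilon+\eta}$. This follows from (2.4) if $\alpha>1$, and from the law of large numbers if $\alpha=1$. On the other hand, the event $|\bar Y_n-\mu|\le n^{-\epsilon-\eta}$ confines the left side of (2.4) to a nonrandom interval of length $2n^{1/\alpha-\eta}/b_n\to0$. Its probability tends to zero, because convergence of distribution functions to a continuous distribution function is uniform.

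Finally, $\hat f_n-f=-(f/\bar Y_n)(\bar Y_n-\mu)$, and $f/\bar Y_n\to f^2$ almost surely. This gives (2.5) and the last assertion. ∎

## 3. The Examples

Each index now comes from evaluating $J$. When $\Theta=\mathbb R^d$, the function $\ell$ is bounded on bounded sets, so $\rho\to\infty$ uniformly in $u$ as $t\to\infty$.

### 3.1. Example 1: a normal mean

For $r$ observations from $\mathsf{No}(\theta,\sigma^2)$ we have $\hat\theta=\bar x$ and $\ell=r\rho^2/(2\sigma^2)$, so

$$J=\frac{\sigma^2V_\rho}{r\rho}+\frac1{2t}.$$

Under a $\mathsf{No}(\theta_0,\tau^2)$ prior, $V_\rho=\rho/\tau^2+O(1)$, and therefore

$$\alpha=1+\frac{\sigma^2}{r\tau^2}.$$

The stable limit holds whenever $\tau^2>\sigma^2/r$.

Under a Student $t$ prior with any location, scale and degrees of freedom, $V_\rho$ is bounded, so $\alpha=1$. By (2.5) the HME then converges more slowly than any negative power of $n$.

### 3.2. Example 2: linear models

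Let $y\sim\mathsf{No}(X\theta,\sigma^2I)$ and $\theta\sim\mathsf{No}(\theta_0,\Sigma_0)$, with $X\Sigma_0X'\ne0$. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the nonzero eigenvalues of $X\Sigma_0X'$, with orthonormal eigenvectors $v_i$, and put $z_i=v_i'(X\theta-y)/\sigma$.

Almost surely $X(\theta-\theta_0)$ lies in the span of the $v_i$, so $\|y-X\theta\|^2/\sigma^2$ equals $\|z\|^2$ plus a constant. We may therefore take $z$ as the parameter. Then $\ell=\rho^2/2$, and under the prior the $z_i$ are independent normal variables with variances $\lambda_i/\sigma^2$. Uniformly in $u$,

$$J=\sigma^2\sum_{i\le d}\frac{u_i^2}{\lambda_i}+O(1/\rho),\qquad\text{so}\qquad\alpha=1+\frac{\sigma^2}{\lambda_1}.$$

The stable limit holds whenever $\lambda_1>\sigma^2$. Noncentrality, repeated eigenvalues and rank deficiency need no separate treatment.

### 3.3. Example 3: natural exponential families

Take $r$ observations from a minimal family $e^{\theta\cdot T(x)-A(\theta)}h(x)$ that is regular, meaning that its natural parameter space $\Theta$ is open. Let $\pi_0(\theta)\propto e^{\theta\cdot\tau-\beta A(\theta)}$ be proper. Write $T_+=\sum T(x_i)=r\bar T$, and suppose that the MLE exists.

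Up to a constant, $\ell=r\{A(\theta)-\theta\cdot\bar T\}$, which is smooth and strictly convex. Its sublevel sets are closed in $\mathbb R^d$ by Fatou's lemma, and bounded because $\ell$ is convex with a unique minimizer. Put

$$m=u\cdot\{\nabla A(\theta)-\bar T\},\qquad w=u'\nabla^2A(\theta)\,u .$$

These are the mean and variance of $u\cdot(T-\bar T)$ under $\theta$. We have $\ell_\rho=rm$, $\ell_{\rho\rho}=rw$ and $V_\rho=\beta m+u\cdot(\beta\bar T-\tau)$, so

$$rJ=\beta+\frac{u\cdot(\beta\bar T-\tau)}m+\frac w{m^2}.\tag{3.1}$$

The theorem therefore applies provided that

$$1/m\ \text{ and }\ w/m^2\ \text{ converge to finite limits as }t\to\infty,\text{ uniformly in }u,\tag{3.2}$$

and it gives

$$\alpha=1+\frac\beta r+\frac1r\min_u\lim_{t\to\infty}\Big\{\frac{u\cdot(\beta\bar T-\tau)}m+\frac w{m^2}\Big\}.\tag{3.3}$$

Here are three classes in which (3.2) holds.

*Normal-like families.* If $m\to\infty$ and $w/m^2\to0$ uniformly, then $\alpha=1+\beta/r$, the value given by Wolpert and Schmidler. This happens, for instance, when $\Theta=\mathbb R^d$ and the eigenvalues of $\nabla^2A$ are bounded away from zero and infinity.

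*Bounded statistics, in any dimension.* Here $\Theta=\mathbb R^d$. Let $K$ be the closed convex support of $T$. As $\rho\to\infty$, the tilted mean $m$ increases to $H(u)=\max_{c\in K}u\cdot(c-\bar T)$. This function is positive and continuous, so the convergence is uniform by Dini's theorem. The variable $H(u)-u\cdot(T-\bar T)$ lies in $[0,\operatorname{diam}K]$, so its variance $w$ is at most $(H(u)-m)\operatorname{diam}K$. Hence $w\to0$ uniformly, and

$$\alpha=1+\frac\beta r-\frac1r\max_u\frac{u\cdot(\tau-\beta\bar T)}{H(u)} .$$

This is strictly below $1+\beta/r$ unless $\tau=\beta\bar T$.

*One-parameter families with quadratic variance function* (Morris (1982)). On each of the two rays, $m$ increases to a limit in $(0,\infty]$ and $w$ is a polynomial in $m$ of degree at most two. So (3.2) holds.

For Poisson data with a $\mathsf{Ga}(a,b)$ prior, $(\tau,\beta)=(a,b)$. For $\mathsf{Bi}(k,p)$ data with a $\mathsf{Be}(a,b)$ prior, $(\tau,\beta)=(a,(a+b)/k)$. In both cases $w/m^2\to0$, and $m\to\bar T$ for $u=-1$. For $u=1$, $m$ tends to $\infty$ and to $k-\bar T$, respectively. Thus

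$$\alpha_{\rm Poisson}=1+\min\Big\{\frac a{T_+},\frac br\Big\},\qquad\alpha_{\rm binomial}=1+\min\Big\{\frac a{T_+},\frac b{kr-T_+}\Big\}.\tag{3.4}$$

### 3.4. Two corrections

Our statements differ from those of Wolpert and Schmidler (2012) in two respects, and both changes are necessary.

*The norming is not a pure power.* In Example 1 with a normal prior,

$$g(t)\propto t^{-1/2}e^{-\alpha t}\cosh(c\sqrt t),\qquad c=\sigma\sqrt{2/r}\,(\bar x-\theta_0)/\tau^2.$$

Hence $b_n^\alpha/n\propto t_n^{-1/2}\cosh(c\sqrt{t_n})$, which tends to zero if $\bar x=\theta_0$ and to infinity otherwise. Their equation (3.5) must therefore be read with a slowly varying factor, as in (2.4).

*The index $1+\beta/r$ is not general.* Take eight successes in ten Bernoulli trials, with a uniform prior. Their formula gives $6/5$, whereas (3.4) gives $9/8$. As a direct check,

$$\mathrm E\,Y_1^q\propto\int_0^1p^{8(1-q)}(1-p)^{2(1-q)}\,dp$$

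diverges at $q=9/8$, which is incompatible with a tail of index $6/5$. The discrepancy in $r(\alpha-1)$ persists as $r\to\infty$ with $\bar T$ fixed, because an expansion at the mode does not control the tail.

Some restriction on the family is also needed. If $T(x)=x$ and $h(x)=e^{-|x|}/(1+x^2)$, then $A$ is bounded on $\Theta=[-1,1]$. So $Y_1$ is bounded, and the limit is normal for every $r$.

## 4. Discussion

Identity (2.6) replaces the normal tail expansion, the asymptotics of noncentral quadratic forms, the scale mixture and the Taylor approximation. No posterior mean, covariance or normalizing constant is computed. Condition (2.8) also supplies its own dominating function, so the only probabilistic limit theorems needed for the stable laws are the law of large numbers and Lévy's continuity theorem. A reader content to quote the Gnedenko–Döblin theorem, as the original argument does, has the stable limit by the end of Section 2.2.

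Like the calculations of Wolpert and Schmidler, the theorem concerns independent draws. Their Section 2.1 treats Markov chains by citing limit theorems that combine a condition on the marginal tail with conditions on the dependence. Our theorem supplies the regularly varying marginal tail, but we make no claim under geometric ergodicity alone. Nor do we prove the heuristic extension to nearly all regular models suggested in their Section 3.6. As Section 3.4 above shows, the index depends on the likelihood and prior far from the mode, where asymptotic normality of the posterior gives no information.
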